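# Fast Rates for Weakly Time-Coupled Approximations of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds for finite-horizon Markov decision processes (MDPs) with high-dimensional exogenous uncertainty are often obtained by fitting basis function weights on simulated trajectories. Soheili, Nadarajah, and Yang (2026) introduced the weakly time-coupled approximation (WTCA). They proved that a parallel stochastic gradient method solves its smoothed form with error $\tilde O(K^{-1/2})$ after $K$ trajectories, at a cost independent of the horizon. We improve this rate to $\tilde O(K^{-1})$ for bounded rewards and retain horizon independence. No strong convexity, margin, or realizability condition is required. We rewrite WTCA as a chain of nonnegative stage losses and analyze a block-tridiagonal stochastic Newton method with a multiscale potential. Without smoothing, the method attains the same rate up to any prescribed fraction of the gap between the WTCA bound and the value of a simulated policy. Lower bounds show that the dependence on $K$, the effective horizon, and the number of basis functions is optimal up to logarithms. For pathwise optimization, we prove that no algorithm improves on $K^{-1/2}$ by more than a logarithm, uniformly over horizons. Weak temporal coupling therefore yields a quadratic saving in trajectories.

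## 1. Introduction

Option exercise, plant switching, and abandonment decisions lead to MDPs with a small endogenous state and a high-dimensional exogenous state. Such problems are rarely solved exactly, so a heuristic policy is usually assessed against an upper bound on the optimal value.

Pathwise optimization (PO; Desai et al. 2012) computes such a bound by tuning an information-relaxation penalty (Brown et al. 2010). Its objective contains a single maximum that involves the weights of all $T$ stages. Soheili et al. (2026), henceforth SNY, proposed WTCA, in which each term involves only two adjacent stages. Their Theorem 1 shows that parallel stochastic block coordinate descent (PS-BCD), applied to an objective with smoothing parameter $\sigma$, has error

$$
\tilde O\Big(K^{-1/2}\Big(\sum_t\nu_t\|\beta^1_t-\beta_t^*\|_2^2+\chi^2\Big)\Big) \tag{1}
$$

after $K$ trajectories. Here the $\nu_t$ are curvature weights and $\chi^2$ bounds the gradient noise. For WTCA with discount factor $\gamma$ and fixed $\sigma$, accuracy $\epsilon$ then takes $\tilde O((1-\gamma)^{-2}\epsilon^{-2})$ iterations.

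The exponent in (1) is optimal for general stochastic convex programs. Our starting point is that WTCA has more structure. Subtracting the Bellman deviations along the trajectory of any policy changes the objective by a constant and turns each stage into a multinomial logistic loss. Weak coupling then allows the curvature of all these losses to be used at once.

Our contributions are as follows.

- **A $1/K$ Rate for WTCA.** For fixed $\sigma>0$ and bounded rewards, a parallel stochastic Newton method reaches accuracy $\epsilon$ in $\tilde O(B(1-\gamma)^{-1}\epsilon^{-1})$ iterations, where $B$ is the number of basis functions per stage. Each iteration uses one trajectory, and its parallel cost does not depend on $T$ (Theorem 1(a)).

- **Guarantees Under Little or No Smoothing.** The constant in this bound grows exponentially in $1/\sigma$. The dependence on $\sigma$ disappears if one tolerates a fixed fraction of the optimality gap of the simulated policy (Theorem 1(b)). We also give a first-order method whose PO bound exceeds the smoothed WTCA optimum by at most $O(1/(\sigma K))$ (Theorem 2).

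- **Lower Bounds and a Separation from PO.** The rates in Theorem 1 are optimal up to logarithms, and exponential dependence on $1/\sigma$ is necessary in part (a) (Proposition 1). Neither part holds for PO, whichever algorithm is used (Theorem 3). SNY compare the two models through upper bounds on complexity, whereas this result separates them by a lower bound.

The faster rate has a price. An iteration of the Newton method costs $\tilde O(B^3)$ per stage, against $O(B)$ for PS-BCD. The gain in running time therefore applies when the basis is moderate relative to the required accuracy. Our results are theoretical, and we report no experiments.

We build on three streams of research. The first is stochastic approximation. Its general guarantees (Nemirovski et al. 2009, Lan 2012) remove the logarithms and the dependence on $\sigma$ from (1), but keep the exponent $1/2$. The self-bounding argument behind Theorem 2 is modeled on Srebro et al. (2010).

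The second is second-order online learning. Our algorithm adapts the online Newton step of Hazan et al. (2007). The closest result to Theorem 1(b) is due to Sakaue et al. (2025), who use that method and MetaGrad (van Erven and Koolen 2016) to obtain logarithmic and small-loss regret for the suboptimality loss of inverse optimization. We borrow their self-bounding step. Applied to whole trajectories after our reformulation, these results work in dimension $BT$, maintain dense matrices, and lose an additional factor of $T$. Removing this factor is our main technical step (Lemma 2). Devvrit et al. (2023) study tridiagonal online Newton preconditioners, with $O(\sqrt K)$ regret. Our clipping step is related to the prediction constraints of Luo et al. (2016). Other ways to avoid Newton projections appear in Mhammedi and Gatmiry (2023) and arXiv:2612.36679. The exponential constant parallels the lower bound of Hazan et al. (2014) for logistic regression.

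The third is simulation-based duality. Martingale control variates and pathwise estimates of duality gaps are classical (Henderson and Glynn 2002, Andersen and Broadie 2004), and Lemma 1 is an identity of this type. Belomestny (2013) obtains fast rates for variance-penalized dual optimal stopping. Bas-Serrano et al. (2021) study a different log-sum-exp Bellman objective. These works do not address temporal coupling.

Section 2 states the model, §3 develops the algorithms, §4 gives the lower bounds, and §5 concludes. Proofs appear in the Electronic Companion.

## 2. Finite-Horizon MDPs and Their Approximations

The stages are $\mathcal T=\{0,\dots,T-1\}$ and the discount factor is $\gamma\in(0,1]$. The effective horizon is

$$
H:=\sum_{t\in\mathcal T}\gamma^t\le\min\{T,(1-\gamma)^{-1}\}.
$$

The exogenous state $w_t$ is a Markov process that starts at a fixed $w_0$ and is unaffected by actions. The endogenous state starts at a fixed $x_0$ and follows $x_{t+1}=h(x_t,a_t)$. Let $\mathcal U_t$ be the finite set of feasible pairs $u=(x,a)$ at stage $t$, with $x=x_0$ when $t=0$, and let $N=\max_t|\mathcal U_t|$.

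Rewards $r_t(u,w_t)$ are integrable. Their range is
$$\bar r:=\sup_{t,w,u,u'}|r_t(u,w)-r_t(u',w)|,$$
which may be infinite. We write $V^\pi$ for the value of a nonanticipative policy $\pi$ and $V^*$ for the optimal value.

The value function at stage $t$ is approximated by $\phi_t(x,w)^\top\beta_t$ with $\beta_t\in\mathbb R^B$. The block $\beta_0$ cancels from both objectives below, so we set $\beta_0=\beta_T=0$. As in SNY, the conditional means
$$\bar\phi_{t+1}(x,w_t):=\mathbb E[\phi_{t+1}(x,w_{t+1})\mid w_t]$$
are available. The Bellman deviation of $u=(x,a)$ is

$$
\delta_t(u;\beta):=r_t(u,w_t)+\gamma\bar\phi_{t+1}(h(u),w_t)^\top\beta_{t+1}-\phi_t(x,w_t)^\top\beta_t=:r_t(u,w_t)+v_t(u)^\top\beta .
$$

For a finite family $(z_u)$, let $\operatorname{smax}_\sigma(z_u)=\sigma\ln\sum_u e^{z_u/\sigma}$ when $\sigma>0$, and let $\operatorname{smax}_0$ be the maximum. The WTCA and PO objectives are

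$$
F_\sigma(\beta):=\mathbb E\sum_t\gamma^t\operatorname{smax}_\sigma\big(\delta_t(u;\beta):u\in\mathcal U_t\big),
$$

$$
F^{\rm PO}_\sigma(\beta):=\mathbb E\operatorname{smax}_\sigma\Big(\sum_t\gamma^t\delta_t(u_t;\beta):(u_t)\text{ a feasible path}\Big).
$$

A path is feasible if the endogenous state of $u_{t+1}$ is $h(u_t)$ for every $t$. Every weight vector gives valid bounds (SNY, proof of Proposition 2):

$$
V^*\le F_0^{\rm PO}(\beta)\le F_0(\beta)\le F_\sigma(\beta). \tag{2}
$$

Let $p_t(u;\beta)$ be the probability vector on $\mathcal U_t$ proportional to $e^{\delta_t(u;\beta)/\sigma}$. When $\sigma=0$, it is the point mass on the first maximizer in a fixed ordering.

Our benchmark is $F_\sigma^*:=\min_{\beta\in\Omega}F_\sigma(\beta)$ for a compact set $\Omega$.

**Assumption 1.** *For all $t,x,w$, we have $\|\phi_t(x,w)\|_2\le1$. There is $R>0$ such that every $\beta\in\Omega$ satisfies $|\phi_t(x,w)^\top\beta_t|\le R$ and $\|\beta_t\|_2\le R\sqrt B$ for all $t,x,w$.*

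The normalization of SNY, $\|\phi_t\|_2\le1$ and $\|\beta_t\|_2\le R$, is a special case. Our algorithms do not project onto $\Omega$, and by (2) their outputs still give valid bounds. If $\Omega$ contains an optimal solution in its interior, as SNY assume, then $F^*_\sigma$ is the unconstrained minimum.

## 3. Exploiting Weak Time Coupling for Fast Rates

We reformulate WTCA in §3.1, present the Newton method in §3.2, and give a first-order alternative in §3.3.

### 3.1. Nonnegative Stage Losses

Fix a policy $\pi$, and let $y_t\in\mathcal U_t$ be its state-action pair along a sampled trajectory. Define

$$
\ell_t(\beta):=\operatorname{smax}_\sigma\big(\delta_t(\cdot\,;\beta)\big)-\delta_t(y_t;\beta),\qquad
g_t(\beta):=\sum_u p_t(u;\beta)v_t(u)-v_t(y_t). \tag{3}
$$

**Lemma 1.** *Each $\ell_t$ is nonnegative and convex, depends only on $(\beta_t,\beta_{t+1})$, and has subgradient $g_t(\beta)$. For every $\beta$,*

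$$
\mathbb E\sum_t\gamma^t\ell_t(\beta)=F_\sigma(\beta)-V^\pi .
$$

For $\sigma>0$ we have $\ell_t(\beta)=-\sigma\ln p_t(y_t;\beta)$. Smoothed WTCA is thus a logistic regression whose labels are generated by $\pi$, although its minimizers do not depend on $\pi$.

### 3.2. A Parallel Stochastic Newton Method

Given an iteration budget $K\ge 1$, set

$$
L:=\lceil\log_2(K+1)\rceil,\qquad \Lambda_K:=L\ln(K+1).
$$

We fix $\beta_t=0$ whenever $2^L$ divides $t$, and call the remaining stages *free*. This splits the horizon into windows that can be updated independently. Vectors and matrices in Algorithm 1 are restricted to the free blocks. The function $\operatorname{clip}$ projects a real number onto $[-4R,4R]$.

> **Algorithm 1 (Parallel Stochastic Newton Method).**
>
> *Input:* budget $K$, policy $\pi$, and parameter $\alpha>0$.
>
> Set $\beta^1=0$. Let $A_0$ be block diagonal with blocks $16\gamma^tI_B$.
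>
> For $k=1,\dots,K$:
>
> 1. Draw an independent trajectory and run $\pi$ along it.
> 2. In parallel over $t$, compute $g_t^k=g_t(\beta^k)$ and $o_t^k=(g_t^k)^\top\beta^k-\operatorname{clip}((g_t^k)^\top\beta^k)$.
> 3. Set $A_k=A_{k-1}+\sum_t\gamma^tg^k_t(g_t^k)^\top$.
> 4. Set $\beta^{k+1}=\beta^k-A_k^{-1}\sum_t\gamma^t(\alpha+o_t^k)g_t^k$.
>
> *Output:* $\bar\beta^K=K^{-1}\sum_{k=1}^K\beta^k$.

Step 3 adds one outer product per stage, so $A_k$ is block tridiagonal. Step 4 decouples into positive definite systems with fewer than $2^L$ blocks each. Block cyclic reduction (Heller 1976) solves these in $O(L)$ parallel rounds, eliminating alternate blocks in each round. With one processor per stage, an iteration therefore takes $O(NB+B^3L)$ time. As in SNY, this count excludes simulation.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Let $\sigma>0$ and $\bar r<\infty$. For any policy $\pi$, Algorithm 1 with*
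$$\alpha=\alpha_\sigma:=Ne^{(\bar r+4R)/\sigma}\big(192R^2/\sigma+7\sigma\big)$$
*satisfies*

$$
\mathbb E F_\sigma(\bar\beta^K)-F_\sigma^*\le\frac{2\alpha_\sigma HB\Lambda_K}{K}.
$$

*(b) Let $\sigma\ge0$, $\eta\in(0,1]$, and $\Gamma:=F^*_\sigma-V^\pi$. Algorithm 1 with $\alpha=16R/\eta$ satisfies*

$$
\mathbb E F_\sigma(\bar\beta^K)-F_\sigma^*\le\eta\,\Gamma+\frac{48\,HRB\Lambda_K}{\eta K}.
$$

Part (a) bounds the same quantity as (1). The policy can be a fixed feasible action sequence, and its quality plays no role. Since $H\le(1-\gamma)^{-1}$, both the iteration count and the parallel time are bounded independently of $T$ when $\gamma<1$.

Part (b) suits the usual purpose of an upper bound, which is to certify a given policy. Take $\sigma=0$. After $\tilde O(HRB/(\eta\epsilon))$ iterations, the certificate $\mathbb EF_0(\bar\beta^K)-V^\pi$ is at most $(1+\eta)\Gamma+\epsilon$, where $\Gamma$ is the best certificate WTCA can provide over $\Omega$. The algorithm does not need to know $\Gamma$. If a bound $\Gamma\le\Gamma_0$ is known, optimizing $\eta$ gives

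$$
\mathbb E F_\sigma(\bar\beta^K)-F_\sigma^*=\tilde O\Big(\sqrt{\Gamma_0HRB/K}+HRB/K\Big). \tag{4}
$$

Weak coupling enters the proof through the following deterministic estimate. We write $\|z\|_A^2=z^\top Az$.

**Lemma 2.** *Under Assumption 1, the vectors $G_k:=\sum_t\gamma^tg_t^k$ satisfy*
$$\sum_{k=1}^K\|G_k\|^2_{A_k^{-1}}\le HB\Lambda_K .$$

Cauchy–Schwarz and the usual potential $\ln\det A_k$ give only $HBT\ln(K+1)$. We instead decompose $A_k^{-1}$ by nested dissection (George 1973) and weight each Schur complement by the discounted length of its interval. Long intervals carry large weights, but there are few of them.

### 3.3. A First-Order Alternative

When $B$ is large, one may prefer the $O(NB)$ iteration cost of PS-BCD. For $1\le t\le T-1$, define the arrival and departure distributions of the endogenous state by

$$
p_t^-(x):=\sum_{u:\,h(u)=x}p_{t-1}(u;\beta),\qquad p_t^+(x):=\sum_ap_t((x,a);\beta).
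$$

Start from $\beta^1=0$, with no stage frozen. On each new trajectory, update all blocks in parallel by

$$
\beta_t^{k+1}=\beta_t^k-\tau d_t^k,\qquad d_t^k:=\sum_x\big(p_t^-(x)-p_t^+(x)\big)\phi_t(x,w_t), \tag{5}
$$

where $p_t^\pm$ are evaluated at $\beta^k$. Both terms use the realized features, so $d_t^k$ vanishes when the two distributions agree.

**Theorem 2.** *Let $\|\phi_t\|_2\le1$, $\sigma>0$, $\eta\in(0,1]$, and $\tau=\eta\sigma/4$. For every $\beta$, with $D(\beta):=\sum_t\gamma^t\|\beta_t\|_2^2$, the average of the first $K$ iterates of (5) satisfies*

$$
\mathbb E\big[(1-\eta)F_\sigma(\bar\beta^K)+\eta F_0^{\rm PO}(\bar\beta^K)\big]\le F_\sigma(\beta)+\frac{2D(\beta)}{\eta\sigma K}.
$$

For $\eta=1$, the left side is the information-relaxation bound, which is the bound SNY estimate in their experiments. The error term contains no noise term and no explicit factor of $B$. The theorem needs neither a policy nor bounded rewards.

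With a step size of order $K^{-1/2}$, the classical analysis also applies to (5). It gives $\mathbb EF_\sigma(\bar\beta^K)-F_\sigma(\beta)\le2\sqrt{D_0H/K}$ for every $\sigma\ge0$ and every $\beta$ with $D(\beta)\le D_0$. The same bound holds for stochastic gradient descent on PO with discount-scaled steps (§EC.4). A horizon-independent iteration count at rate $K^{-1/2}$ therefore does not distinguish the two models.

## 4. Lower Bounds and Model Selection

A *learner* knows all problem data, including $\bar\phi$ and $\pi$, except the law of the exogenous process. It observes $K$ independent trajectories and returns any weight vector $\hat\beta$, with no limit on computation. PS-BCD, sample average approximation, and the methods of §3 are all learners. The *error* of a learner on an objective $F$ is $\mathbb EF(\hat\beta)-\min_\Omega F$.

All instances in this section satisfy Assumption 1 with $\Omega=[-R,R]^{B(T-1)}$, $N\le3$, and $\bar r\le2R$. In each of them, $\Omega$ contains an unconstrained minimizer of the objective under consideration.

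### 4.1. Optimality for WTCA

**Proposition 1.** *Let $T\ge2$, $\gamma\ge1/2$, and $K\ge B$. In each case below, every learner has at least the stated error on $F_\sigma$ for some instance.*

*(a) For $\sigma>0$, the error is at least $\sigma\ln\cosh(R/\sigma)\cdot HB/(64K)$.*

*(b) For $\sigma>0$ and $K\le B(R/\sigma)^2e^{2R/\sigma}/128$, the error is at least $HR\sqrt{B/K}/91$.*

*(c) For $\sigma=0$ and $0\le\Gamma_0\le HR$, the error is at least*
$$\tfrac1{64}\max\Big\{\sqrt{\Gamma_0HRB/K},\ HRB/K\Big\},$$
*on an instance in which every policy has $\Gamma\le\Gamma_0$.*

Part (a) matches Theorem 1(a) in $H$, $B$, and $K$ up to logarithms. Part (b) shows that the constant in such a bound must be exponential in $R/\sigma$. Part (c) matches (4) for $\sigma=0$ in all its parameters, up to logarithms.

### 4.2. The Cost of Full Temporal Coupling

**Theorem 3.** *Let $B=1$ and $\gamma^T\ge1/2$.*

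*(a) Let $\sigma\ge0$, $\bar\sigma:=\max\{1,\sigma/R\}$, and $m:=\lceil2\bar\sigma\ln(128\bar\sigma\sqrt K)\rceil$. If $T\ge5m^2$, then for every learner there is an instance on which its error on $F_\sigma^{\rm PO}$ is at least*
$$\frac{HR}{256\,m\sqrt K}.$$

*(b) Let $K\ge T\ge6$. For every learner there is an instance with $\min_\Omega F_0^{\rm PO}=V^\pi$ on which its error on $F_0^{\rm PO}$ is at least*
$$\frac{c\,RH^{3/2}}{K\sqrt{\ln T}},$$
*where $c>0$ is an absolute constant.*

Thus Theorem 1(a) has no counterpart for PO, and any counterpart of Theorem 1(b) loses a factor of nearly $\sqrt H$. Since the theorem of SNY covers both models, an improvement of its exponent has to use the structure of WTCA.

To compare the models, fix $B$, $R$, $\sigma>0$, $N\ge3$, and a finite $\bar r\ge2R$. The table gives the number of trajectories needed for error $\varepsilon H$, in the worst case over instances, $T$, and $\gamma$.

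| Smoothed model | Trajectories | Upper bound | Lower bound |
|---|---|---|---|
| WTCA | $\tilde\Theta(\varepsilon^{-1})$ | Theorem 1(a) | Proposition 1(a) |
| PO | $\tilde\Theta(\varepsilon^{-2})$ | Classical (§EC.4) | Theorem 3(a) |

Each row measures the distance of a model from its own optimum. Which model gives the smaller bound at a given budget also depends on the difference between the two optima.

## 5. Conclusion

Smoothed WTCA can be solved at rate $\tilde O(1/K)$ with a parallel cost per iteration that is independent of the horizon. This rate is optimal up to logarithms, and it is unattainable for PO uniformly over horizons. The benefit of weak temporal coupling is therefore statistical as well as computational. It remains open whether the guarantees of Theorem 1 can be achieved with a cost per iteration that is nearly linear in $B$.

---

# Electronic Companion

Sections EC.1–EC.4 prove the results of §3, and §EC.5 proves the lower bounds.

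## EC.1. The Policy Identity

**Proof of Lemma 1.** The function $\operatorname{smax}_\sigma$ is convex and dominates each of its arguments. The vector $p_t$ is a subgradient of it at $\delta_t(\cdot\,;\beta)$. This gives the stated properties of $\ell_t$.

Let $x_t$ be the endogenous state under $\pi$. Collecting the coefficients of each $\beta_t$ gives

$$
\sum_t\gamma^t\delta_t(y_t;\beta)=\sum_t\gamma^tr_t(y_t,w_t)-\sum_{t=1}^{T-1}\gamma^t\big(\phi_t(x_t,w_t)-\bar\phi_t(x_t,w_{t-1})\big)^\top\beta_t .
$$

The state $x_t$ is determined before $w_t$ is revealed. By the Markov property, each term of the last sum has mean zero. The left side therefore has mean $V^\pi$, and the identity follows from (3). ∎

## EC.2. A Multiscale Potential

**Proof of Lemma 2.** Let $M_k:=A_k-A_{k-1}$. Blocks $t$ and $t+1$ of $g_t^k$ have norms at most $2$ and $2\gamma$, and the other blocks vanish. For any vector $z$, extended by zero outside the free blocks,

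$$
z^\top M_kz\le8\sum_t\gamma^t\big(\|z_t\|_2^2+\gamma^2\|z_{t+1}\|_2^2\big)\le16\sum_t\gamma^t\|z_t\|_2^2 .
$$

Hence

$$
M_k\preceq A_0,\qquad M_k\preceq\tfrac12A_k,\qquad A_K\preceq(K+1)A_0. \tag{EC.1}
$$

*Dyadic intervals.* Each free stage $j$ is an odd multiple of $2^i$ for a unique $i\in\{0,\dots,L-1\}$, which we call its level. Define

$$
I_j:=\{t\in\mathcal T:|t-j|<2^i\},\qquad J_j:=\{t\in\mathcal T:j-2^i\le t<j+2^i\},\qquad H_j:=\sum_{t\in J_j}\gamma^t .
$$

Every element of $I_j\setminus\{j\}$ is free and has level below $i$. The sets $J_j$ of a common level are disjoint, so

$$
\sum_jH_j\le LH. \tag{EC.2}
$$

*Decomposition of the inverse.* Let $A$ be positive definite, with block $(t,t')$ equal to zero whenever $|t-t'|>1$. For $b\in\mathbb R^B$, let $E_jb$ minimize $\|z\|_A^2$ among vectors $z$ supported on $I_j$ with $z_j=b$. The map $E_j$ is linear and injective. The matrix $S_j:=E_j^\top AE_j$ is positive definite and satisfies

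$$
b^\top S_jb=\min\{\|z\|_A^2:\operatorname{supp}z\subseteq I_j,\ z_j=b\}. \tag{EC.3}
$$

We claim that $E_{j'}^\top AE_j=0$ for $j'\ne j$. By symmetry, suppose that the level of $j'$ is at most the level $i$ of $j$. The interval $I_{j'}$ then contains none of $j-2^i$, $j$, and $j+2^i$. There are two cases.

- If $I_{j'}\subseteq I_j\setminus\{j\}$, the first-order conditions for (EC.3) show that $AE_jb$ vanishes on $I_{j'}$.
- Otherwise $I_{j'}$ is disjoint from $[j-2^i,j+2^i]$, which contains the support of $AE_jb$.

This proves the claim. The square matrix $E=[E_j]_j$ thus satisfies $E^\top AE=\operatorname{diag}(S_j)$. It is therefore invertible, and

$$
A^{-1}=\sum_jE_jS_j^{-1}E_j^\top . \tag{EC.4}
$$

*Telescoping.* Write $E_{j,k}$ and $S_{j,k}$ for these matrices when $A=A_k$. We have $E_{j,k}^\top g_t^k=0$ unless $t\in J_j$. By (EC.4) and Cauchy–Schwarz,

$$
\|G_k\|^2_{A_k^{-1}}=\sum_j\Big\|\sum_{t\in J_j}\gamma^tE_{j,k}^\top g_t^k\Big\|^2_{S_{j,k}^{-1}}\le\sum_jH_j\operatorname{tr}\big(S_{j,k}^{-1}E_{j,k}^\top M_kE_{j,k}\big).
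$$

The vector $E_{j,k}b$ is feasible in (EC.3) for $A_{k-1}$, so $E_{j,k}^\top A_{k-1}E_{j,k}\succeq S_{j,k-1}$. It follows that

$$E_{j,k}^\top M_kE_{j,k}\preceq S_{j,k}-S_{j,k-1}.$$

Apply $1-x\le-\ln x$ to the eigenvalues of $S_{j,k}^{-1}S_{j,k-1}$. This shows that the trace above is at most $\ln\det S_{j,k}-\ln\det S_{j,k-1}$.

Finally, (EC.1) and (EC.3) give $S_{j,K}\preceq(K+1)S_{j,0}$. Summing over $k$ and using (EC.2),

$$
\sum_k\|G_k\|^2_{A_k^{-1}}\le\sum_jH_j\,B\ln(K+1)\le HB\Lambda_K .\qquad∎
$$

## EC.3. Convergence of the Newton Method

**Proof of Theorem 1.** In both parts $\alpha\ge16R$. For part (a), this holds because $192R^2/\sigma+7\sigma\ge2\sqrt{1344}\,R$. Since $\Lambda_K\ge\ln2$,

$$
5R\le\alpha\Lambda_K. \tag{EC.5}
$$

*The comparator.* Let $\beta^*$ minimize $F_\sigma$ over $\Omega$. Obtain $\beta^\circ$ from $\beta^*$ by setting the frozen blocks to zero. Zeroing block $t$ changes each $\delta_t(u)$ by at most $R$ and each $\delta_{t-1}(u)$ by at most $\gamma R$. It therefore changes $F_\sigma$ by at most $2R\gamma^t$. For a positive multiple $t$ of $2^L$, the weight $\gamma^t$ is at most the average of the preceding $2^L$ weights. Hence

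$$
F_\sigma(\beta^\circ)\le F_\sigma^*+2RH/2^L\le F_\sigma^*+2RH/K. \tag{EC.6}
$$

Assumption 1 also gives $|v_t(u)^\top\beta^\circ|\le2R$, and so $|(g_t^k)^\top\beta^\circ|\le4R$.

*A pathwise inequality.* Put $\rho_t^k:=(g_t^k)^\top(\beta^k-\beta^\circ)$. Expanding the update, and omitting the index $k$ on stage quantities, gives

$$
\begin{aligned}
\|\beta^{k+1}-\beta^\circ\|^2_{A_k}={}&\|\beta^k-\beta^\circ\|^2_{A_{k-1}}+\sum_t\gamma^t\big[(\rho_t-o_t)^2-o_t^2-2\alpha\rho_t\big]\\
&+\Big\|\alpha G_k+\sum_t\gamma^to_tg_t\Big\|^2_{A_k^{-1}} .
\end{aligned}
$$

By Cauchy–Schwarz and (EC.1),

$$
\Big\|\sum_t\gamma^to_tg_t\Big\|^2_{A_k^{-1}}=\sup_{z\ne0}\frac{(\sum_t\gamma^to_tg_t^\top z)^2}{z^\top A_kz}\le\frac12\sum_t\gamma^to_t^2 .
$$

The last term of the expansion is thus at most $2\alpha^2\|G_k\|^2_{A_k^{-1}}+\sum_t\gamma^to_t^2$, and the terms $o_t^2$ cancel.

Next, $\rho_t-o_t=\operatorname{clip}(g_t^\top\beta^k)-\operatorname{clip}(g_t^\top\beta^\circ)$, so $|\rho_t-o_t|\le\min\{|\rho_t|,8R\}$. Sum over $k$, and use $\|\beta^\circ\|_{A_0}^2\le16HBR^2$ and Lemma 2. We obtain

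$$
2\alpha\sum_{k,t}\gamma^t\rho_t^k\le16HBR^2+2\alpha^2HB\Lambda_K+\sum_{k,t}\gamma^t\min\{(\rho_t^k)^2,64R^2\}. \tag{EC.7}
$$

Let $\ell_t^k$ be the stage loss on trajectory $k$, and set

$$\mathcal R:=\sum_{k,t}\gamma^t\big[\ell_t^k(\beta^k)-\ell_t^k(\beta^\circ)\big].$$

For fixed $K$ the iterates are bounded by a deterministic constant, and $\beta^k$ is independent of trajectory $k$. Lemma 1, convexity, and (EC.6) give

$$
\mathbb EF_\sigma(\bar\beta^K)-F_\sigma^*\le(\mathbb E\mathcal R+2RH)/K. \tag{EC.8}
$$

*Part (a).* Fix $k$ and $t$. Write $p=p_t(\cdot\,;\beta^k)$, $p^\circ=p_t(\cdot\,;\beta^\circ)$, and $y=y_t$. Let

$$
\mathrm{KL}:=\sum_up(u)\ln\frac{p(u)}{p^\circ(u)},\qquad\lambda:=\ln\frac{p^\circ(y)}{p(y)} .
$$

The quantity $\sigma\ln(p(u)/p^\circ(u))$ equals $v_t(u)^\top(\beta^k-\beta^\circ)$ up to a constant independent of $u$. Therefore

$$
\rho_t^k=\sigma\,\mathrm{KL}+\sigma\lambda,\qquad\sigma\lambda=\ell_t^k(\beta^k)-\ell_t^k(\beta^\circ). \tag{EC.9}
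$$

The deviations at $\beta^\circ$ have range at most $\bar r+4R$, so $p^\circ(y)\ge p_{\min}:=N^{-1}e^{-(\bar r+4R)/\sigma}$. Write

$$\mathrm{KL}=\sum_u\Big[p(u)\ln\frac{p(u)}{p^\circ(u)}-p(u)+p^\circ(u)\Big].$$

Each summand is nonnegative. Keeping only $u=y$ gives

$$
\mathrm{KL}\ge p^\circ(y)\big(1-(1+\lambda)e^{-\lambda}\big)=p^\circ(y)\int_0^\lambda se^{-s}\,ds\ge\frac{p_{\min}}6\min\{\lambda^2,1\}.
$$

If $|\lambda|\ge1$ or $\mathrm{KL}\ge1$, then $\mathrm{KL}\ge p_{\min}/6$, and so $64R^2\le384R^2\,\mathrm{KL}/p_{\min}$. Otherwise,
$$(\rho_t^k)^2\le2\sigma^2(\mathrm{KL}^2+\lambda^2)\le14\sigma^2\,\mathrm{KL}/p_{\min}.$$
In both cases,

$$
\min\{(\rho_t^k)^2,64R^2\}\le2\alpha_\sigma\,\sigma\,\mathrm{KL}.
$$

Substitute this bound and (EC.9) into (EC.7) with $\alpha=\alpha_\sigma$. The divergence terms cancel, leaving

$$
\mathcal R\le8HBR^2/\alpha+\alpha HB\Lambda_K\le HBR+\alpha HB\Lambda_K .
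$$

Part (a) now follows from (EC.8) and (EC.5).

*Part (b).* Convexity and nonnegativity give

$$\rho_t^k\ge\ell_t^k(\beta^k)-\ell_t^k(\beta^\circ)\ge-\ell_t^k(\beta^\circ).$$

Hence

$$
\min\{(\rho_t^k)^2,64R^2\}\le8R|\rho_t^k|\le8R\rho_t^k+16R\,\ell_t^k(\beta^\circ).
$$

Insert this into (EC.7) and move the terms $8R\rho_t^k$ to the left. The remaining right side is nonnegative, and $2\alpha-8R\ge\alpha$. Since $16R/\alpha=\eta\le1$,

$$
\mathcal R\le\sum_{k,t}\gamma^t\rho_t^k\le HBR+2\alpha HB\Lambda_K+\eta\sum_{k,t}\gamma^t\ell_t^k(\beta^\circ).
$$

By Lemma 1 and (EC.6), the last sum has mean at most $K\Gamma+2RH$. Then (EC.8) and (EC.5) bound the error by

$$
\eta\Gamma+\frac{5HBR+2\alpha HB\Lambda_K}{K}\le\eta\Gamma+\frac{3\alpha HB\Lambda_K}{K}.
$$

Substituting $\alpha=16R/\eta$ completes the proof. ∎

## EC.4. Convergence of the First-Order Method

**Proof of Theorem 2.** Block $t$ of the gradient of $F_\sigma$ is

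$$
\gamma^t\,\mathbb E\sum_x\big[p_t^-(x)\bar\phi_t(x,w_{t-1})-p_t^+(x)\phi_t(x,w_t)\big].
$$

Given $\beta^k$, the vector $p_t^-$ is a function of $w_{t-1}$. At $\beta^k$, the display therefore equals $\gamma^t\mathbb E[d_t^k\mid\beta^k]$. Expanding $D(\beta^{k+1}-\beta)$, summing over $k$, and using convexity gives

$$
\frac1K\sum_k\mathbb EF_\sigma(\beta^k)-F_\sigma(\beta)\le\frac{D(\beta)}{2\tau K}+\frac\tau{2K}\sum_k\mathbb E\sum_t\gamma^t\|d_t^k\|_2^2. \tag{EC.10}
$$

Fix $k$ and a trajectory. Let $(u_t^*)$ be a feasible path that maximizes $\sum_t\gamma^t\delta_t(u_t;\beta^k)$, and put $e_t:=1-p_t(u_t^*;\beta^k)$. Both $p_t^-$ and $p_t^+$ assign mass at least $1-\max\{e_{t-1},e_t\}$ to the endogenous state of $u_t^*$. Thus

$$
\|d_t^k\|_2\le\|p_t^--p_t^+\|_1\le2\max\{e_{t-1},e_t\}.
$$

In addition,

$$
\sigma e_t^2\le-\sigma\ln(1-e_t)=\operatorname{smax}_\sigma\big(\delta_t(\cdot\,;\beta^k)\big)-\delta_t(u_t^*;\beta^k).
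$$

Using $\gamma^t\le\gamma^{t-1}$, we conclude that

$$
\mathbb E\sum_t\gamma^t\|d_t^k\|_2^2\le8\,\mathbb E\sum_t\gamma^te_t^2\le\frac8\sigma\,\mathbb E\big[F_\sigma(\beta^k)-F_0^{\rm PO}(\beta^k)\big].
$$

Insert this into (EC.10) with $\tau=\eta\sigma/4$. Then apply Jensen's inequality to the convex function $(1-\eta)F_\sigma+\eta F_0^{\rm PO}$. ∎

*The classical rate.* Inequality (EC.10) also holds for $\sigma=0$, with subgradients in place of gradients. Since $\|d_t^k\|_2\le2$, the choice $\tau=\frac12\sqrt{D_0/(HK)}$ bounds its right side by $2\sqrt{D_0H/K}$ whenever $D(\beta)\le D_0$. Under Assumption 1, $D_0=HBR^2$ is valid throughout $\Omega$.

For PO, block $t$ of a pathwise subgradient is $\gamma^t$ times a convex combination of the vectors $\bar\phi_t(x,w_{t-1})-\phi_t(x,w_t)$. This combination has norm at most $2$. Using it as $d_t^k$ gives the same bound for $F^{\rm PO}_\sigma$.

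## EC.5. Lower Bounds

We use the standard arguments of Le Cam and Assouad (Tsybakov 2009, Chapter 2) in the following form. Suppose two trajectory laws have Hellinger affinity at least $1-1/(8K)$. Their $K$-fold products $P$ and $P'$ have affinity at least $7/8$. Their total variation distance is then at most $\sqrt{1-(7/8)^2}<1/2$.

Let $X,X'\ge0$ be functions of the learner's output with $X+X'\ge2\Delta$. Integrating against $\min\{P,P'\}$ gives

$$
\mathbb E_PX+\mathbb E_{P'}X'\ge\Delta. \tag{EC.11}
$$

Below, expressions of the form $\sigma e^{-c/\sigma}$ with $c>0$ equal zero when $\sigma=0$.

### EC.5.1. WTCA

**Proof of Proposition 1.** Let $\zeta:=B/(8K)$. Choose $q,\vartheta\in(0,1]$ with $q\vartheta^2=\zeta$, and let $\theta\in\{\pm1\}^B$ be unknown.

*The instances.* A vector $\xi$ is drawn at stage 1 and retained in the exogenous state. It equals $0$ with probability $1-q$, and equals the signed unit vector $\pm\mathbf e_i$ with probability $q(1\pm\vartheta\theta_i)/(2B)$.

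At each even stage there is one endogenous state, and rewards and features vanish. The action selects the next state $x\in\{\pm1\}$. At each odd stage there is one action, an independent uniform sign $b_t$ is revealed, and

$$
\phi_t=x\,b_t\,\xi,\qquad r_t=-2R\,\mathbf 1\{x\ne b_t,\ \xi\ne0\}.
$$

Thus $\bar\phi\equiv0$, and only the law of $\xi$ depends on $\theta$. Define

$$
\psi(z):=\operatorname{smax}_\sigma(-z,\,z-2R),\qquad Q(z):=\tfrac{1+\vartheta}2\psi(z)+\tfrac{1-\vartheta}2\psi(-z).
$$

Up to an additive constant, which is zero when $\sigma=0$,

$$
F_\sigma(\beta)=\frac qB\sum_{t\text{ odd}}\gamma^t\sum_{i=1}^BQ(\theta_i\beta_{t,i}).
$$

The convex function $\psi$ is minimized at $R$, so $Q$ has a global minimizer in $[-R,R]$.

Let $H'$ be the sum of $\gamma^t$ over odd stages. Each even stage has at most twice the weight of its successor, and a final even stage has weight at most $H'$. Hence $H'\ge H/4$.

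*A common bound.* Put $\Delta:=Q(0)-\min Q$. Convexity gives
$$[Q(z)-\min Q]+[Q(-z)-\min Q]\ge2\Delta .$$
If two vectors $\theta$ differ in one coordinate, their trajectory laws have affinity
$$1-\frac qB\big(1-\sqrt{1-\vartheta^2}\big)\ge1-\frac1{8K}.$$
Apply (EC.11) to each such pair and each odd stage, and average over $\theta$. For some $\theta$, the error is at least

$$
qH'\Delta/2\ge qH\Delta/8. \tag{EC.12}
$$

*Part (a).* Take $\vartheta=1$ and $q=\zeta$. Then $\Delta=\psi(0)-\psi(R)=\sigma\ln\cosh(R/\sigma)$, and (EC.12) gives the claim.

*Part (b).* Take $q=1$ and $\vartheta=\sqrt\zeta$. We have $Q(0)\ge0$ and $\psi(z)\le-z+\sigma e^{2(z-R)/\sigma}$. Therefore

$$\Delta\ge Q(0)-Q(R/2)\ge\vartheta R/2-\sigma e^{-R/\sigma}\ge\vartheta R/4,$$

where the last step uses the condition on $K$. The claim follows from (EC.12), since $32\sqrt8<91$.

*Part (c).* Take $q=\max\{\zeta,\Gamma_0/(HR)\}$ and $\vartheta=\sqrt{\zeta/q}$. On $[-R,R]$ we have $Q(z)=-\vartheta z$. Thus $\Delta=\vartheta R$ and $F_0^*=-q\vartheta RH'$.

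Every policy has value $-qRH'$, so $\Gamma=qRH'(1-\vartheta)$. This is zero if $q=\zeta$ and at most $\Gamma_0$ otherwise. By (EC.12), the error is at least $HR\sqrt{q\zeta}/8$, which implies the claim. ∎

### EC.5.2. Pathwise Optimization

**Proof of Theorem 3.** Both parts use one construction, with positive integers $n$ and $m$ satisfying $2+n(m+1)\le T$ and a prize $W\in(0,nR]$.

*The instances.* Stage 0 has one action. At stage 1, a vector $Z\in\{-1,0,1\}^n$ is drawn and retained, and the controller either quits or plays. Quitting leads to an absorbing state with one action.

Playing leads through $n$ rounds of $m+1$ stages each. In the first stage of round $j$, the controller receives $(W/n)\mathbf 1\{Z\ne0\}$ and selects $x\in\{\pm1\}$. An independent uniform sign $b_j$ is revealed in the second stage, where the feature equals $xb_jZ_j$. Each of the last $m$ stages of the round pays $-2R\,\mathbf 1\{x\ne b_j\}$. There are no other choices, and all other rewards and features vanish. Again $\bar\phi\equiv0$.

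Multiply the rewards and features of stage $t$ by $\gamma^{T-t}$, and put $\sigma':=\sigma/\gamma^T\le2\sigma$. Let $z_j$ be the weight at the second stage of round $j$. Summing over feasible paths shows that

$$
\gamma^{-T}F^{\rm PO}_\sigma=\mathbb E\operatorname{smax}_{\sigma'}\Big(0,\ W\mathbf 1\{Z\ne0\}+\sum_{j=1}^n\psi_m(Z_jz_j)\Big), \tag{EC.13}
$$

where $\psi_m(y):=\operatorname{smax}_{\sigma'}(-y,\,y-2mR)$.

*Part (a).* Take $m$ as in the statement and $n=\lfloor(T-2)/(m+1)\rfloor$. Since $m\ge10$ and $T\ge5m^2$, we have $n\ge4m$ and $n\ge T/(2m)$.

Let $W=nR/2$ and $\vartheta=1/(4\sqrt K)$. Let $Z=\xi\mathbf 1$, where $\mathbf 1$ is the all-ones vector and $\xi$ is a sign with mean $+\vartheta$ or $-\vartheta$. The right side of (EC.13) is

$$
F_\pm(z)=\tfrac{1\pm\vartheta}2\Psi(z)+\tfrac{1\mp\vartheta}2\Psi(-z),\qquad\Psi(z):=\operatorname{smax}_{\sigma'}\Big(0,\ W+\sum_j\psi_m(z_j)\Big).
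$$

We have $\Psi(z)\ge\max\{0,W-\sum_jz_j\}$, and hence $F_+(z)+F_-(z)\ge2W$ for every $z$.

For $|y|\le R/4$, we have $\psi_m(y)\le-y+\sigma'e^{-mR/\sigma'}$ and $W+n\psi_m(y)\ge nR/4\ge mR$. It follows that

$$
\Psi(y\mathbf 1)\le W-ny+2n\sigma'e^{-mR/\sigma'}\le W-ny+n\vartheta R/8.
$$

The last step uses $\sigma'\le2\bar\sigma R$, the monotonicity of $s\mapsto se^{-mR/s}$, and the definition of $m$. Therefore

$$F_\pm\big(\pm\tfrac R4\mathbf 1\big)\le W-n\vartheta R/8.$$

By convexity and permutation symmetry, it suffices to minimize $F_\pm$ over multiples of $\mathbf 1$. For $|y|\ge R$,
$$F_\pm(y\mathbf 1)\ge\tfrac38(W+nR)>W.$$
Each $F_\pm$ thus has a global minimizer in $[-R,R]^n$.

At every $z$, the two suboptimalities are nonnegative and sum to at least $n\vartheta R/4$. The two trajectory laws have affinity $\sqrt{1-\vartheta^2}\ge1-1/(16K)$. By (EC.11), the error on one of the two instances is at least

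$$
\gamma^T\,\frac{n\vartheta R}{16}\ge\frac{nR}{128\sqrt K}\ge\frac{HR}{256\,m\sqrt K}.
$$

*Part (b).* Take $\sigma=0$ and $m=1$, and let $\pi$ be the policy that quits. Let $n$ be the largest power of two with $2n+2\le T$, so that $n\ge\max\{2,T/6\}$. Let $\omega_1,\dots,\omega_n\in\{\pm1\}^n$ be the orthogonal rows of a Hadamard matrix, and set $W=R\sqrt{n/(8\ln n)}$.

For an unknown $\theta\in\{\pm1\}^n$, let $Z=\theta_i\omega_i$ with probability $1/(2K)$ for each $i$, and let $Z=0$ otherwise. By (EC.13),

$$
\gamma^{-T}F_0^{\rm PO}\ge\frac1{2K}\sum_{i=1}^n\big(W-\theta_i\omega_i^\top z\big)^+,
$$

with equality for $z\in[-R,R]^n$.

Call $\theta$ *good* if $z^\theta:=(W/n)\sum_i\theta_i\omega_i$ lies in $[-R,R]^n$. For good $\theta$, the objective vanishes at $z^\theta$. Its global minimum is then $0=V^\pi$.

By Hoeffding's inequality and a union bound, the fraction of vectors $\theta$ that are not good is at most
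$$2n\exp\big(-nR^2/(2W^2)\big)=2n^{-3}\le1/4.$$
For each $i$, there are therefore at least $2^{n-2}$ unordered pairs of good vectors that differ only in coordinate $i$.

Consider such a pair. With probability $(1-1/(2K))^K\ge1/2$, no trajectory has $Z=\pm\omega_i$, and the two data laws agree on this event. Also, $(W-y)^++(W+y)^+\ge2W$ for every $y$. The expectations of $(W-\theta_i\omega_i^\top z)^+$ under the two members of the pair therefore sum to at least $W$.

Sum over these pairs and over $i$, and divide by the number of good vectors, which is at most $2^n$. Some good $\theta$ has error at least

$$
\gamma^T\,\frac{nW}{8K}\ge\frac{R\,n^{3/2}}{16K\sqrt{8\ln n}}.
$$

Since $H/6\le n\le T$, the claim follows. ∎
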